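# When Is Model-Agnostic Federated Learning Possible?

Claude

*Autonomous unpublished manuscript*

## Abstract

Which learning algorithms can be trained on the union of several private datasets, if all one may do is *fit* a model on local inputs and *predict* with it? Afonin and Karimireddy (2022) asked for such a universal interface, studied it for kernel regression, and identified data heterogeneity as the main obstacle. We answer their question for least squares regularized by arbitrary norms. Agents can match the centralized risk on all data distributions **if and only if they use the same norm up to scale, and that norm is uniformly smooth**. Under this condition any amount of data heterogeneity can be overcome. Without it, no number of samples or rounds suffices.

The positive result comes from a new protocol which, for *any* black-box learner, reduces learning among $M$ agents to $O(\log M)$ rounds of a weak two-agent task. We also determine the price of the interface. Kernel regression needs a total sample size independent of $M$, whereas $\ell_p$ regression with $1<p<\infty$, $p\ne2$, needs $M^2$ samples up to a logarithmic factor. Finally, in dimension at least three, kernel methods are the only regularized learners for which linear ensembles always suffice, and the only ones for which the centralized model itself can be recovered.

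## 1 Introduction

> "If a lion could talk, we could not understand him." – *Philosophical Investigations*, Ludwig Wittgenstein.

In federated learning, several data holders, called agents, want a predictor that is accurate on their combined data while the data stays where it is (McMahan et al., 2017). Standard algorithms exchange parameters or gradients, so they need access to the inside of a common model.

Afonin and Karimireddy (2022) proposed to remove this requirement. Their agents expose two operations, *fit* and *predict*, and have no public data. For two agents running kernel regression, they found that alternating distillation degrades and that averaged distillation converges to the wrong model. They then proposed an infinite ensemble to correct the bias. These findings concern particular protocols and one kind of learner, and they leave the underlying question open:

> For which learners does *some* protocol based on fit and predict match centralized training, and at what cost?

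**Simple obstructions.** Suppose agent 1 holds the input $(3,3)$ with label $0$, and agent 2 holds $(4,2)$ with label $1$. They run ridge regression with the kernels $x[1]x'[1]+x[2]x'[2]$ and $x[1]x'[1]+2x[2]x'[2]$ respectively. Either model class fits the combined data perfectly. Yet whatever labels they train on, both agents obtain a multiple of $x[1]+x[2]$, which takes the same value at the two inputs. Hence every way of combining their models has mean squared error at least $1/4$.

Using the same learner is not enough either. On the inputs $(1,\frac12)$ and $(1,-\frac12)$, two copies of the lasso only ever select the first feature. Both examples persist if we append any further features that have the same distribution for the two agents. We will show that, among regularized learners, these are the only two kinds of obstruction.

**Our contributions.**

- We prove that regularized learners can be federated exactly when their norms are proportional and uniformly smooth (Theorem 4). Besides kernel methods, this covers $\ell_p$ and Schatten-$p$ regression for $1<p<\infty$. The guarantee does not depend on how much the agents' data differ.
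- We give a protocol, *balanced ensembling*, that applies to arbitrary learners. It shows that a learner that can be federated between two agents can be federated among $M$ agents with $O(M^2\log M)$ samples (Theorem 1 and Corollary 2).
- We prove a trichotomy for block norms: the total number of samples needed is bounded in $M$, nearly quadratic in $M$, or infinite (Theorem 5). In particular, the sample cost of balanced ensembling is optimal in $M$ up to the logarithm.
- We show that linear ensembling and recovery of the centralized model, the method and the goal of Afonin and Karimireddy, each characterize kernel regression (Theorem 6).

## 2 Related work

**Distillation in federated learning.** Knowledge distillation (Hinton et al., 2015) lets different models communicate through predictions, usually on a shared unlabelled dataset (Lin et al., 2020; Rachmut et al., 2026). Park et al. (2024) obtain nearly minimax rates in this way. Their theory assumes a common kernel and public inputs that cover the private distribution. We assume no public inputs and go beyond kernels.

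**Federated learning in function space.** Su et al. (2021) analyze FedAvg and FedProx in a common reproducing kernel Hilbert space. The closest positive result for black-box learners is the federated boosting of Shen et al. (2021). Under a weak learning assumption, it converges to a neighborhood of the optimum whose radius grows with the distance between the agents' input distributions. Our assumption on the learner is different, is also necessary, and leaves no such error floor.

**Combining predictors.** Mansour et al. (2008) showed that input-dependent weights can succeed where convex combinations of local models fail. Cortes et al. (2021) obtain such weights from a classifier that predicts the source of an input, trained on pooled unlabelled data. We learn similar weights without pooling. Our analysis borrows from boosting (Schapire, 1990) and from the link between multiaccuracy and loss minimization (Hébert-Johnson et al., 2018; Gopalan et al., 2023). The pairwise balance identity we enforce also underlies bridge sampling (Meng and Wong, 1996) and pairwise coupling (Wu et al., 2004).

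**Geometry of norms.** Srebro et al. (2011) relate online learning to uniformly convex regularizers. Our results give an analogous geometric account of federated learning. We use Kakutani's (1939) characterization of Hilbert space, and one step of Theorem 4 reproves a special case of Koldobsky (1993). The construction behind Theorem 5 starts from the asymmetric random variables that Opial (1967) used to distinguish $L_p$ from $L_2$.

## 3 Framework and setup

**Notation.** For a measure $P$ and a function $u$, let $Pu=\int u\,dP$. For a class of functions $H$, let $\|P-Q\|_H=\sup_{h\in H}|Ph-Qh|$. Distributions are finitely supported, and no bound depends on the size of the support. For a real Banach space $W$, we write $w(x)$ for the pairing of $w\in W$ with $x\in W^*$, and $\|\cdot\|$ for both norms. The norm of $W$ is *uniformly smooth* if

$$\rho(\tau):=\sup\Big\{\tfrac12\big(\|v+h\|+\|v-h\|\big)-1:\ \|v\|=1,\ \|h\|\le\tau\Big\}=o(\tau)\quad\text{as }\tau\to0 .$$

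This holds exactly when the dual norm is uniformly convex. In that case $W$ is reflexive, and each $w\neq0$ has a unique *norming functional*: a unit vector $x\in W^*$ with $w(x)=\|w\|$, which is the derivative of the norm at $w$ (see Lindenstrauss and Tzafriri, 1979, §1.e).

**Centralized regularized regression (warmup).** Let the input space $\mathcal X$ be the unit ball of $W^*$, thought of as a space of feature vectors. A *regularized learner* is given by an equivalent norm $\|\cdot\|_a$ on $W$ and a constant $c_a>0$. On a list of labelled inputs it minimizes

$$\frac1n\sum_{i=1}^n\big(w(x_i)-y_i\big)^2+c_a\|w\|_a^2 .\tag{1}$$

A Hilbert norm gives kernel ridge regression, and the $\ell_1$ norm gives the lasso. An implementation is *$\eta$-accurate* if it always comes within $\frac\eta n\sum_iy_i^2$ of the infimum of (1).

For labels in $[-1,1]$, a minimizer satisfies $\|w\|_a\le c_a^{-1/2}$. To match centralized training, it therefore suffices to compete with a ball of fixed radius. By rescaling the labels, we may take the benchmark $H$ to be the unit ball of $W$.

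**Federated regression (our setting).** In general, $\mathcal X$ is any set, and a *learner* is any rule mapping lists of labelled inputs to functions on $\mathcal X$. The benchmark $H$ is a class of functions $\mathcal X\to[-1,1]$, closed under multiplication by scalars in $[-1,1]$.

There are $M\ge2$ agents. Agent $a$ has a learner, a distribution $D_a$ on $\mathcal X\times[-1,1]$, and a public weight $\pi_a\ge0$, with $\sum_a\pi_a=1$. Fixed datasets correspond to empirical distributions. The pooled risk is

$$L(f)=\sum_a\pi_a\,\mathbb E_{D_a}\big(f(x)-y\big)^2 .$$

A *protocol* is a randomized procedure with a bounded number of steps. In a step, an agent may:

- draw a sample from its distribution;
- **fit** its learner on any list of inputs it has drawn, with any real labels;
- **predict** with any trained model, its own or another agent's, on an input it has drawn;
- send trained models and real numbers to other agents.

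Inputs and models are not inspected in any other way. The output is an *ensemble* $f(x)=\Psi(g_1(x),\dots,g_k(x))$, where the $g_i$ are the trained models and $\Psi$ is any function chosen by the protocol. The ensemble is *linear* if $\Psi$ is affine. All schemes of Afonin and Karimireddy, run for finitely many rounds, are protocols with linear output.

A protocol is *$\varepsilon$-accurate* if, for all distributions and weights,

$$\mathbb E\,L(f)\le\inf_{h\in H}L(h)+\varepsilon .$$

Learners *can be federated* if an $\varepsilon$-accurate protocol exists for every $\varepsilon>0$. For regularized learners, the protocol may demand any tolerance $\eta>0$, and must then work with all $\eta$-accurate implementations.

## 4 Balanced ensembling

In the examples of Section 1, the benchmark could tell the two agents' inputs apart but their local models could not. We now show that ruling out this failure is enough, for any learner.

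An *$(\varepsilon,\gamma)$-separator* for the ordered pair of agents $(a,b)$ is a protocol in which $a$ receives $n_0$ independent inputs from a distribution $P$, and $b$ receives $n_0$ independent inputs from a distribution $Q$. It outputs an ensemble $g:\mathcal X\to[-1,1]$ such that

$$\mathbb E\,[Pg-Qg]\ge\gamma\big(\|P-Q\|_H-\varepsilon\big)\qquad\text{for all }P,Q.\tag{2}$$

Here $\varepsilon,\gamma\in(0,1]$, and $\gamma$ may be very small. If $a=b$, the agent plays both parts.

**Algorithm.** We maintain $2M$ positive functions $r_a^+,r_a^-$ on $\mathcal X$ that sum to one, all initially equal to $1/(2M)$. The current predictor is $f_t=\sum_a(r_a^+-r_a^-)$. In each round $t=0,\dots,T-1$:

a. Each agent draws two fresh batches of $n$ samples, called positive and negative.

b. For each pair $(a,b)$, agent $a$ keeps each $(x,y)$ in its positive batch independently with probability $r_b^-(x)\frac{1+y}2$. Agent $b$ keeps each $(x,y)$ in its negative batch independently with probability $r_a^+(x)\frac{1-y}2$.

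c. Let $\hat\alpha_{ab}$ be $\pi_a$ times the fraction kept by $a$, and let $\hat\beta_{ab}$ be $\pi_b$ times the fraction kept by $b$. Set $\sigma_{ab}=\operatorname{sign}(\hat\alpha_{ab}-\hat\beta_{ab})$.

d. If both agents kept at least $n_0$ inputs, they run their separator on the first $n_0$ of each and obtain $g_{ab}$. Otherwise $g_{ab}=0$.

e. With $G_{ab}=g_{ab}+2\sigma_{ab}-\gamma f_t$, update simultaneously
$$r_a^+\leftarrow r_a^+\Big(1+\lambda\sum_b r_b^-G_{ab}\Big),\qquad r_b^-\leftarrow r_b^-\Big(1-\lambda\sum_a r_a^+G_{ab}\Big).$$

The output is $\frac1T\sum_{t<T}f_t$. Its value at $x$ depends only on the predictions of trained models at $x$, so it is an ensemble.

### 4.1 Theoretical analysis

**Theorem 1.** *Suppose every ordered pair of agents has an $(\varepsilon,\gamma)$-separator using $n_0$ inputs per side. Then balanced ensembling is $6\varepsilon$-accurate when*

$$\lambda=\frac{\gamma\varepsilon}{64},\qquad T\ge\frac{256\log(2M)}{(\gamma\varepsilon)^2},\qquad n\ge M\max\Big\{\frac{16n_0}{\varepsilon},\frac{1024}{(\gamma\varepsilon)^2}\Big\}.$$

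The distributions $D_a$ may have disjoint supports or conflicting labels. Separators are also necessary, which gives an equivalence.

**Corollary 2.** *Suppose all agents use the same learner, which may be arbitrary. The following are equivalent.*

1. *Two agents can be federated.*
2. *For every $\varepsilon\in(0,1]$ there is an $(\varepsilon,\gamma)$-separator with some $\gamma>0$.*
3. *Any number $M$ of agents can be federated, with $O(M^2\log M)$ samples in total for each fixed accuracy.*

### 4.2 Connection to detailed balance

Give each sample a random sign with mean $y$. Let $\nu_a^\pm$ be the part of the pooled input distribution that comes from agent $a$ with sign $\pm$. If $r_a^\pm(x)$ were the posterior probability of this origin given $x$, then $f_t$ would be the regression function, and we would have

$$r_b^-\,\nu_a^+=r_a^+\,\nu_b^-\qquad\text{for all }a,b.\tag{3}$$

Each side of (3) can be sampled by a single agent, so a separator can test the equation. Moreover, the differences between the two sides sum to half of the pooled residual. If some $h\in H$ beats $f_t$, the equations must therefore be violated, and step (e) turns the violations into a decrease in the log loss of the posterior. That loss starts at $\log(2M)$, which bounds the number of rounds. All proofs are in the appendices.

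## 5 Which learners can be federated

### 5.1 Separators from self-distillation

Repeated self-distillation shrinks a kernel model towards zero (Mobahi et al., 2020). Adding a constant to the labels at each step turns it into the proximal point method (Rockafellar, 1976) for $\frac12\|w\|^2-w(\mu)$, where $\mu$ is the mean of the inputs.

**Algorithm.** An agent with inputs $x_1,\dots,x_{n_0}$ and regularization constant $c$ starts from $w_0=0$ and repeats:

a. Predict, and form the labels $y_i=w_k(x_i)+c$.

b. Fit on these labels to obtain $w_{k+1}$.

Two agents do this separately, obtain models $u$ and $v$, and output $g=(u-v)/4$.

**Proposition 3.** *Suppose both agents regularize with the norm of $W$, and this norm is uniformly smooth. For every $\varepsilon\in(0,1]$ there are $\gamma,\eta>0$, a sample size $n_0$ and a number of steps for which this is an $(\varepsilon,\gamma)$-separator with all $\eta$-accurate implementations.*

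For $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, all parameters are polynomial in $\varepsilon$ or $1/\varepsilon$, and independent of the dimension.

### 5.2 The characterization

**Theorem 4.** *Regularized learners with norms $\|\cdot\|_1,\dots,\|\cdot\|_M$ can be federated if and only if these norms are multiples of a single uniformly smooth norm. In that case, any fixed accuracy is reached with $O(\log M)$ rounds of model exchange and $O(M^2\log M)$ samples.*

The impossibility holds even if $\Psi$ is chosen with full knowledge of the data. It applies to any two norms that are not proportional, however close they are.

The theorem also shows how to repair the interface: *the fit routine has to travel along with the trained models*. Suppose the other agents can run agent $a$'s routine on their own inputs, still as a black box. Then agent $a$ obtains an ensemble that matches its own centralized risk, provided only that its own norm is uniformly smooth. Running this once per agent allows each of them a different norm and a different feature map.

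**Remark.** An equivalent uniformly smooth norm exists exactly when an equivalent uniformly convex one does, that is, when $W$ is superreflexive (Enflo, 1972; Pisier, 1975). So the unit ball of $W$ can be learned by agents sharing *some* regularized learner if and only if $W$ is superreflexive. The same condition governs online learning at polynomial rates (Srebro et al., 2011).

### 5.3 The price of the interface

For a nonzero Banach space $V$ and $1\le p<\infty$, the *block norm* on $\ell_p(V)$ is $\|w\|=(\sum_{j\ge1}\|w_j\|_V^p)^{1/p}$. This family includes all $\ell_p$ norms, group norms, and the norms used in multiple kernel learning. Let $N(M,\varepsilon)$ be the smallest total number of samples drawn by an $\varepsilon$-accurate protocol, with $N=\infty$ if there is none.

**Theorem 5.** *Let all agents regularize with the norm of $W=\ell_p(V)$. There is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$ and all $M\ge2$:*

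| *Norm of $W$* | *Total number of samples* |
|---|---|
| *Hilbert* | $N(M,\varepsilon)=O(1)$ |
| *uniformly smooth, not Hilbert* | $\frac12\lfloor M/2\rfloor^2\le N(M,\varepsilon)\le O(M^2\log M)$ |
| *not uniformly smooth* | $N(M,\varepsilon)=\infty$ |

A centralized learner in the middle case needs a sample size independent of $M$. Through fit and predict, the amount of data needed *per agent* grows linearly with the number of agents. The lower bound holds with exact fits, noiseless labels and any number of rounds.

In the hard instance, half of the agents have positive labels and half have negative labels. Each positive–negative pair of agents owns a pair of inputs that no local model can distinguish until one of the two has been drawn. Comparing agents pair by pair, as in Section 4, is therefore unavoidable.

### 5.4 Linear ensembles and the centralized model

Balanced ensembling is nonlinear, and it matches the centralized risk without reproducing the centralized model. Both features are necessary outside Hilbert space.

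Say that the agents *recover the centralized model* if, for every $\varepsilon>0$, some protocol with some tolerance $\eta>0$ always achieves $\mathbb E\inf_{w^\star}\sup_{x\in\mathcal X}|f(x)-w^\star(x)|\le\varepsilon$. Here $w^\star$ ranges over the minimizers of $L(w)+c\|w\|^2$.

**Theorem 6.** *Let $W$ be uniformly smooth with $\dim W\ge3$, and let all agents regularize with $c\|w\|^2$. The following are equivalent.*

1. *$W$ is a Hilbert space.*
2. *Three agents can be federated using linear ensembles.*
3. *Two agents can recover the centralized model, using any ensemble.*

*In a Hilbert space, (2) and (3) hold for any number of agents.*

## 6 Conclusion

For regularized learners, whether model-agnostic federated learning is possible depends on the geometry of the regularizers. A shared, uniformly smooth regularizer overcomes arbitrary data heterogeneity, and nothing else does. Within this class kernel regression is exceptional, both in its sample cost and in allowing linear ensembles. Conclusions drawn from kernels therefore need not carry over to other learners.

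Our results have limits. The lower bounds are worst-case over all bounded feature vectors, and the quadratic one uses a dimension exponential in $M$. They do not cover protocols that fit on public or synthetic inputs. We give no formal privacy guarantee and have not tested the protocol empirically. It remains open whether the logarithm in Theorem 5 is needed, and which neural network training procedures admit separators.

## A Balanced ensembling

### Proof of Theorem 1

Define measures on $\mathcal X$ by $\nu_a^\pm u=\pi_a\mathbb E_{D_a}\big[\frac{1\pm y}2u(x)\big]$. Their masses sum to one. In round $t$, put

$$A_{ab}=r_b^-\nu_a^+,\qquad B_{ab}=r_a^+\nu_b^-,$$

and let $\alpha_{ab},\beta_{ab}$ be their masses. Then $\sum_{a,b}(\alpha_{ab}+\beta_{ab})\le1$. Let $D=\sum_a\pi_aD_a$. Since $\sum_ar_a^\pm=(1\pm f_t)/2$, every function $u$ satisfies

$$\sum_{a,b}(A_{ab}-B_{ab})u=\mathbb E_D\Big[\frac{(1+y)(1-f_t)-(1-y)(1+f_t)}4\,u\Big]=\frac12\,\mathbb E_D[(y-f_t)u].\tag{4}$$

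**The potential.** We have $|G_{ab}|\le4$ and $\lambda\le1/64$, so step (e) preserves positivity. It also preserves the sum, because each term $\lambda r_a^+r_b^-G_{ab}$ is added once and subtracted once. Let

$$\Phi_t=-\sum_a\nu_a^+\log r_a^+-\sum_b\nu_b^-\log r_b^- .$$

Then $\Phi_t\ge0$ and $\Phi_0=\log(2M)$. Using $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$,

$$\Phi_t-\Phi_{t+1}\ge\lambda\sum_{a,b}(A_{ab}-B_{ab})G_{ab}-16\lambda^2 .\tag{5}$$

**One pair.** Fix $h\in H$, condition on the earlier rounds, and drop the subscripts $ab$. Let $m=\min(\alpha,\beta)$, $d=|\alpha-\beta|$, $P=A/\alpha$, $Q=B/\beta$ and $\Delta=\|P-Q\|_H\le2$. If $m=0$, all terms with a factor $m$ are read as zero. The measure $A-B-m(P-Q)$ has total variation $d$, so

$$(A-B)g\ge m(P-Q)g-d,\qquad (A-B)h\le m\Delta+d .$$

Let $s$ be the probability that one of the two agents keeps fewer than $n_0$ inputs. Given which positions are kept, the kept inputs are independent draws from $P$ and $Q$ respectively. Hence (2) gives

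$$\mathbb E(P-Q)g\ge(1-s)\gamma(\Delta-\varepsilon)\ge\gamma(\Delta-\varepsilon)-2\gamma s .$$

If $\sigma\ne\operatorname{sign}(\alpha-\beta)$, then $d\le|\hat\alpha-\alpha|+|\hat\beta-\beta|$. So $\mathbb E[\sigma(\alpha-\beta)]\ge d-2e$, where $e=\mathbb E|\hat\alpha-\alpha|+\mathbb E|\hat\beta-\beta|$. Combining these bounds and using $\gamma\le1$,

$$\mathbb E(A-B)(g+2\sigma)\ge\gamma(A-B)h-\gamma\varepsilon m-2\gamma ms-4e.\tag{6}$$

**Summing the errors.** First, $\sum_{a,b}m_{ab}\le\frac12$. Next, let $\theta_{ab}$ be the probability that agent $a$ keeps a sample from its positive batch for the pair $(a,b)$. Then $\alpha_{ab}=\pi_a\theta_{ab}$ and $\sum_b\theta_{ab}\le1$. The identity

$$\theta\Pr[\mathrm{Bin}(n,\theta)=j]=\tfrac{j+1}{n+1}\Pr[\mathrm{Bin}(n+1,\theta)=j+1]$$

gives $\theta\Pr[\mathrm{Bin}(n,\theta)<n_0]\le n_0/n$. Also $\mathbb E|\hat\alpha_{ab}-\alpha_{ab}|\le\pi_a\sqrt{\theta_{ab}/n}$. The same bounds hold for the negative batches. By a union bound and Cauchy–Schwarz,

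$$\sum_{a,b}m_{ab}s_{ab}\le\frac{2Mn_0}n\le\frac\varepsilon8,\qquad\sum_{a,b}e_{ab}\le2\sqrt{\frac Mn}\le\frac{\gamma\varepsilon}{16}.$$

Sum (6) over all pairs, include the term $-\gamma f_t$, and apply (4) to $u=h-f_t$:

$$\mathbb E\sum_{a,b}(A_{ab}-B_{ab})G_{ab}\ge\frac\gamma2\,\mathbb E_D[(y-f_t)(h-f_t)]-\gamma\varepsilon\ge\frac\gamma4\big(L(f_t)-L(h)\big)-\gamma\varepsilon .$$

The last step uses $L(f)-L(h)=2\mathbb E_D[(y-f)(h-f)]-\mathbb E_D(h-f)^2$. Substituting into (5) and telescoping,

$$\frac1T\sum_{t<T}\mathbb E L(f_t)-L(h)\le\frac4\gamma\Big(\gamma\varepsilon+16\lambda+\frac{\log(2M)}{\lambda T}\Big)\le6\varepsilon .$$

Convexity of $L$ finishes the proof. ∎

### Proof of Corollary 2

Theorem 1 gives (2)⇒(3), since the protocol draws $2nMT$ samples. The implication (3)⇒(1) is immediate.

For (1)⇒(2), label the inputs from $P$ by $1$ and those from $Q$ by $-1$, and run an $\varepsilon^2/4$-accurate protocol with equal weights. Let $g$ be its output clipped to $[-1,1]$, which does not increase the risk. For any function $u$,

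$$L(u)=1-(P-Q)u+\tfrac12(P+Q)u^2 .$$

For $h\in H$ and $t=(P-Q)h/2$, this gives $L(th)\le1-t^2$. Thus $\inf_HL\le1-\Delta^2/4$, where $\Delta=\|P-Q\|_H$. It follows that

$$\mathbb E(P-Q)g\ge1-\mathbb EL(g)\ge\frac{\Delta^2-\varepsilon^2}4\ge\frac\varepsilon2(\Delta-\varepsilon).\qquad∎$$

## B Self-distillation

For $\mu\in W^*$ with $\|\mu\|\le1$, define the convex function

$$E_\mu(w)=\tfrac12\|w\|^2-w(\mu)+\tfrac12\|\mu\|^2\ \ge\ \tfrac12\big(\|w\|-\|\mu\|\big)^2 .$$

By reflexivity it vanishes at some $w^\circ$ with $\|w^\circ\|=\|\mu\|$. Also, $E_\mu(w)\le\frac12$ implies $\|w\|\le2$.

**Lemma 1.** *Let $\mu$ be the mean of an agent's inputs and let $\zeta\in(0,\frac12]$. Put $\theta=\min(1,c\zeta/18)$ and suppose $\eta\le c\theta\zeta/(2(2+c)^2)$. Then the iterates of Section 5.1 satisfy $\|w_k\|\le2$ for all $k$, and $E_\mu(w_k)\le\zeta$ for $k\ge\theta^{-1}\log(1/\zeta)$.*

*Proof.* With the labels $w_k(x_i)+c$, objective (1) equals

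$$\frac1{n_0}\sum_i\big((w-w_k)(x_i)\big)^2+2cE_\mu(w)$$

up to an additive constant. Suppose $E_\mu(w_k)\le\frac12$, as holds for $k=0$. Then the labels are at most $2+c$ in absolute value, and $\|w^\circ-w_k\|\le3$. Comparing $w_{k+1}$ with $w_k+\theta(w^\circ-w_k)$ gives

$$2cE_\mu(w_{k+1})\le2c(1-\theta)E_\mu(w_k)+9\theta^2+\eta(2+c)^2 .$$

Hence $E_\mu(w_{k+1})\le(1-\theta)E_\mu(w_k)+\theta\zeta/2\le\frac12$. By induction, $E_\mu(w_k)\le\frac12e^{-\theta k}+\zeta/2$. ∎

### Proof of Proposition 3

**Smoothness.** Let $R=\frac12\|\cdot\|^2$ and

$$\omega(t)=\sup\{R(v+th)+R(v-th)-2R(v):\ \|v\|\le2,\ \|h\|\le1\}.$$

With $s=\|v\|$ and $s_\pm=\|v\pm th\|$, the expression in braces equals

$$s(s_++s_--2s)+\tfrac12(s_+-s)^2+\tfrac12(s_--s)^2 .$$

The last two terms sum to at most $t^2$. The first is at most $2t^{3/2}$ if $s\le\sqrt t$. Otherwise it is at most $2s^2\rho(t/s)\le4t\sup_{\tau\le\sqrt t}\rho(\tau)/\tau$. Therefore $\omega(t)=o(t)$.

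**Separating the samples.** Let $\mu,\mu'$ be the means of the two samples. By Lemma 1, the models $u$ and $v$ have norm at most $2$ and minimize $E_\mu$ and $E_{\mu'}$ up to $\zeta$. So for $\|h\|\le1$ and $t\in(0,1]$,

$$\begin{aligned}
u(\mu)-R(u)&\ge(v+th)(\mu)-R(v+th)-\zeta,\\
v(\mu')-R(v)&\ge(v-th)(\mu')-R(v-th)-\zeta,\\
v(\mu')-R(v)&\ge u(\mu')-R(u)-\zeta .
\end{aligned}$$

Adding these and taking the supremum over $h$,

$$(u-v)(\mu-\mu')\ge t\|\mu-\mu'\|-\omega(t)-3\zeta.\tag{7}$$

**Separating the distributions.** The uniformly convex space $W^*$ has Rademacher type $r$ for some $r>1$ (Pisier, 1975). That is, $\mathbb E\|\sum_i\pm x_i\|\le C(\sum_i\|x_i\|^r)^{1/r}$ for independent random signs. By symmetrization, each sample mean is within $\delta=2Cn_0^{1/r-1}$ of the true mean in expectation. The distance between the true means is $\|P-Q\|_H$. Since $\|u-v\|\le4$ and $t\le1$, inequality (7) gives

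$$\mathbb E(P-Q)(u-v)\ge t\|P-Q\|_H-\omega(t)-3\zeta-10\delta .$$

Choose $t$ with $\omega(t)\le\varepsilon t/3$, then $\zeta=\varepsilon t/9$, and then $n_0$ with $\delta\le\varepsilon t/30$. This proves (2) with $\gamma=t/4$.

For $\ell_p$ and Schatten-$p$ norms, $\rho(\tau)=O(\tau^{\min(p,2)})$ uniformly in the dimension. Hence $\omega(t)=O(t^{\min(p,2)})$, and all the choices above are polynomial in $\varepsilon$ or $1/\varepsilon$. ∎

## C The characterization

### Proof of Theorem 4

**Sufficiency.** Absorbing scale factors into the constants $c_a$, we may assume that all agents use one uniformly smooth norm $\|\cdot\|'$ with $\|w\|\le\|w\|'\le B\|w\|$. Then $\mathcal X$ lies in its dual unit ball, and $H$ lies in its ball of radius $B$. So an $(\varepsilon/B,\gamma)$-separator for the unit ball of $\|\cdot\|'$ is an $(\varepsilon,\gamma/B)$-separator for $H$. Apply Proposition 3 and Theorem 1. The two sides of this separator train independently, so each round needs one exchange of models.

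**Necessity.** Fix any two agents, call them 1 and 2, and let $\|\cdot\|_1^*,\|\cdot\|_2^*$ be their dual norms. Say that a point $x$ on a line $\Lambda\subset W^*$ is *$\eta$-minimal for agent $a$* if $\min_{z\in\Lambda}\|z\|_a^*\ge(1-\eta)\|x\|_a^*$.

**Lemma 2.** *Suppose a $\delta^2/4$-accurate protocol exists. Then there is $\eta>0$ with the following property. If $x_1\neq x_2$ and each $x_a$ is $\eta$-minimal for agent $a$ on the line through $x_1$ and $x_2$, then $\|x_1-x_2\|\le\delta\max(\|x_1\|,\|x_2\|)$.*

*Proof.* Choose $\eta\le\frac14$ so that the protocol works with all $4\eta$-accurate implementations. By scaling, assume $\max_a\|x_a\|=1$. Give agents 1 and 2 weight $\frac12$ and the single inputs $x_1$ and $x_2$. Give any other agents weight $0$ and the input $0$, on which the exact fit is the zero model.

Let $u=x_1-x_2$. By the Hahn–Banach theorem,

$$\sup\{w(x_a):\ w(u)=0,\ \|w\|_a\le1\}=\min_{z\in\Lambda}\|z\|_a^* .$$

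Suppose $s=\|x_a\|_a^*>0$. Then there is $w_a$ with $w_a(u)=0$, $\|w_a\|_a=1$ and $s':=w_a(x_a)\ge(1-2\eta)s$. Consider a list of copies of $x_a$ whose labels have mean $\bar y$. Restricting (1) to multiples of $w_a$ raises its infimum by

$$\bar y^2\Big(\frac{c_a}{c_a+s'^2}-\frac{c_a}{c_a+s^2}\Big)\le\bar y^2\Big(1-\frac{s'^2}{s^2}\Big)\le4\eta\,\bar y^2 .$$

So some $4\eta$-accurate implementation returns only multiples of $w_a$ on these lists. If $x_a=0$, the same holds with $w_a=0$.

With these implementations, every trained model takes the same value at $x_1$ and $x_2$, and hence so does the output $f$. Label the inputs by any $h\in H$. Then $L(h)=0$ and $L(f)\ge h(u)^2/4$, so $|h(u)|\le\delta$. Take the supremum over $h$. ∎

Now assume the learners can be federated, so that Lemma 2 applies for every $\delta>0$.

*The norms are proportional.* On any line, a minimizer of $\|\cdot\|_1^*$ and a minimizer of $\|\cdot\|_2^*$ must coincide, by Lemma 2. Restrict both norms to a two-dimensional subspace of $W^*$. Let $x\ne0$ be a point where both restrictions are differentiable, and let $u\neq0$ be a direction in which the derivative of $\|\cdot\|_1^*$ at $x$ vanishes.

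By convexity, $x$ minimizes $\|\cdot\|_1^*$ on $x+\mathbb Ru$, so it also minimizes $\|\cdot\|_2^*$ there. The ratio of the two norms therefore has zero derivative at $x$ in direction $u$. By homogeneity it also has zero derivative in direction $x$, and $x,u$ span the plane. The ratio is locally Lipschitz on the punctured plane and its gradient vanishes almost everywhere, so it is constant. Any two vectors lie in a common plane, so the norms are proportional. (In dimension one there is nothing to prove.)

*The norm is uniformly smooth.* Fix $\delta>0$ and take $\eta$ from Lemma 2. Suppose $x\ne x'$ satisfy $\|x\|_1^*=\|x'\|_1^*=1$ and $\|\frac{x+x'}2\|_1^*\ge1-\eta/2$. A norm-one functional attaining the norm of the midpoint is at least $1-\eta$ at both $x$ and $x'$. So $\|\cdot\|_1^*\ge1-\eta$ on the segment between them. On the rest of the line, $\|\cdot\|_1^*\ge1$ by convexity.

Both points are thus $\eta$-minimal for agent 1, and by proportionality for agent 2. Lemma 2 and the equivalence of norms give $\|x-x'\|_1^*\le C\delta$, with $C$ independent of $\delta$. Hence $\|\cdot\|_1^*$ is uniformly convex, and $\|\cdot\|_1$ is uniformly smooth. ∎

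## D The price of the interface

We prove Theorem 5. Suppose first that $W$ is not uniformly smooth. By Appendix C, the conclusion of Lemma 2 then fails for some $\delta>0$. That conclusion does not involve $M$, so no $\delta^2/4$-accurate protocol exists for any $M$. The upper bound $O(M^2\log M)$ is part of Theorem 4. Two statements remain.

### D.1 Hilbert norms

Here the protocol simulates stochastic gradient descent, and the analysis is standard. Identify $W^*$ with $W$. Fix any $c'>0$, and let $w^\star$ minimize $J(w)=L(w)+c'\|w\|^2$. Start from $w_0=0$. At each step, pick an agent $a\sim\pi$, draw $(x,y)\sim D_a$, and set

$$w_{t+1}=(1-\lambda c')w_t+\lambda\big(y-w_t(x)\big)\,x,\qquad 0<\lambda\le\frac1{2(1+c')}.\tag{8}$$

The error $e_t=w_t-w^\star$ satisfies $e_{t+1}=e_t-\lambda Se_t+\lambda z$, where $S=c'I+x\otimes x$ and $z=(y-w^\star(x))x-c'w^\star$. We have $\mathbb Ez=0$, $\mathbb E\|z\|^2\le L(w^\star)\le1$, and $c'I\preceq S\preceq(1+c')I$. Hence

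$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\big(2\lambda-2\lambda^2(1+c')\big)\mathbb E\langle Se_t,e_t\rangle+2\lambda^2\le(1-\lambda c')\mathbb E\|e_t\|^2+2\lambda^2 .$$

Thus $\mathbb E\|e_T\|^2\le(e^{-\lambda c'T}+2\lambda)/c'$. This can be made arbitrarily small with $\lambda$ and $T$ independent of $M$.

To implement (8), replace the final vector $x$ by the model $u$ obtained from Lemma 1 on the single input $x$. It satisfies $\|u\|\le2$ and $\frac12\|u-x\|^2=E_x(u)\le\zeta$. The modified iterates are bounded in terms of $T$ alone, and $\|I-\lambda S\|\le1$. So $w_T$ changes by at most $C(T)\sqrt\zeta$, which we make as small as we wish.

The protocol uses $T$ samples and outputs a linear ensemble. With $c'=\varepsilon/2$, every $h\in H$ satisfies

$$L(w_T)\le J(w^\star)+(1+c')\|e_T\|^2\le L(h)+\varepsilon/2+(1+c')\|e_T\|^2,$$

so the protocol can be made $\varepsilon$-accurate. With $c'=c$, it recovers the centralized model.

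### D.2 The quadratic lower bound

Let $W=\ell_p(V)$ be uniformly smooth and not Hilbert. Then $p>1$ and $V$ is uniformly smooth. Let $q=p/(p-1)$, and write $\langle\cdot,\cdot\rangle$ for the pairing of $V$ with $V^*$.

**Five vectors.** For $v\in V$, let $j(v)$ be $\|v\|^{p-1}$ times the norming functional of $v$, with $j(0)=0$. Then $j$ is odd and $\langle v,j(v)\rangle=\|v\|^p=\|j(v)\|^q$.

Suppose $j$ were additive. Then $j(2v)=2j(v)$ would force $p=2$, and $\|v\|^2=\langle v,j(v)\rangle$ would satisfy the parallelogram law. This would make $W$ a Hilbert space. So there are $v_1,v_2,v_3$ with

$$v_1+v_2+v_3=0,\qquad\mu:=\tfrac15\big(j(v_1)+j(v_2)+j(v_3)\big)\ne0 .$$

Choose $v_4$ with $\langle v_4,\mu\rangle\ne0$ and put $v_5=-v_4$. Let $I$ be uniform on $\{1,\dots,5\}$. Rescale the five vectors by a common positive factor, and $\mu$ accordingly, so that $\mathbb E\|v_I\|^p=1$. Define

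$$\xi_i=j(v_i),\qquad\varphi_i=1-\frac{\langle v_i,\mu\rangle}{\mathbb E\langle v_I,\mu\rangle^2}.$$

Then

$$\mathbb Ev_I=0,\quad\mathbb E\xi_I=\mu,\quad\mathbb E\langle v_I,\xi_I\rangle=\mathbb E\|\xi_I\|^q=1,\quad\mathbb E\varphi_I=1,\quad\mathbb E[\varphi_I\langle v_I,\mu\rangle]=-1.\tag{9}$$

**The instance.** Let $K=\lfloor M/2\rfloor$, and let $I_1,\dots,I_K,J_1,\dots,J_K$ be independent copies of $I$. The $V$-valued functions of these variables, with norm $(\mathbb E\|w\|^p)^{1/p}$, form a space isometric to the first $5^{2K}$ blocks of $W$. Its dual consists of the $V^*$-valued functions, with $w(x)=\mathbb E\langle w,x\rangle$. Our inputs vanish on the remaining blocks, so all exact fits vanish there too. For $a,b\le K$, define unit vectors

$$x_{ab}^+=\kappa\,\varphi_{J_b}\,\xi_{I_a},\qquad x_{ab}^-=-\kappa\,\varphi_{I_a}\,\xi_{J_b},\qquad\kappa=(\mathbb E|\varphi_I|^q)^{-1/q}.$$

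Let $h\in H$ be the constant function equal to a unit vector $h_0\in V$ with $\langle h_0,\mu\rangle>0$. By (9), $h(x_{ab}^\pm)=\pm\tau$, where $\tau=\kappa\langle h_0,\mu\rangle\in(0,1]$ does not depend on $M$.

Take $K$ *positive* and $K$ *negative* agents with equal weights. Positive agent $a$ has inputs uniform on $\{x_{ab}^+\}_{b\le K}$, with label $\tau$. Negative agent $b$ has inputs uniform on $\{x_{ab}^-\}_{a\le K}$, with label $-\tau$. If $M$ is odd, the last agent has weight $0$ and input $0$. Then $L(h)=0$.

**The form of the local models.** Suppose positive agent $a$ fits on inputs $x_{ab}^+$ with $b\in S$, using any labels. Let $w$ be an exact minimizer of (1), which exists by reflexivity. Put

$$F=\mathbb E\big[\langle w,\xi_{I_a}\rangle\mid(J_b)_{b\in S}\big],\qquad\tilde w=F\,v_{I_a}.$$

By independence and the conditional Hölder inequality, $\|\tilde w\|^p=\mathbb E|F|^p\le\|w\|^p$. For $b\in S$,

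$$\tilde w(x_{ab}^+)=\kappa\,\mathbb E[F\varphi_{J_b}]=w(x_{ab}^+).$$

So $\tilde w$ is also an exact minimizer, and we let the implementation return it. In the same way, negative agent $b$ returns models $F\,v_{J_b}$, where $F$ depends only on those $I_a$ for which $x_{ab}^-$ is in the list.

**Unseen pairs cannot be separated.** Suppose that neither $x_{ab}^+$ nor $x_{ab}^-$ is ever drawn. We evaluate each trained model at both inputs, using independence and (9).

- A model $Fv_{I_a}$ of positive agent $a$ has $F$ independent of $(I_a,J_b)$. Its value at $x_{ab}^+$ is $\kappa\,\mathbb EF$. Its value at $x_{ab}^-$ is $-\kappa\,\mathbb EF\cdot\mathbb E[\varphi_I\langle v_I,\mu\rangle]=\kappa\,\mathbb EF$.
- A model $Fv_{J_b}$ of negative agent $b$ similarly takes the value $-\kappa\,\mathbb EF$ at both inputs.
- A model of any other positive or negative agent contains a factor $v_{I_{a'}}$ with $a'\ne a$, or $v_{J_{b'}}$ with $b'\ne b$. This factor has mean zero and is independent of $F$ and of both inputs. So the model vanishes at both.

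Every ensemble $f$ therefore satisfies $f(x_{ab}^+)=f(x_{ab}^-)$. The two inputs have opposite labels and pooled mass $1/(2K^2)$ each, so together they contribute at least $\tau^2/K^2$ to $L(f)$.

A protocol drawing $N$ samples leaves at least $K^2-N$ pairs unseen. Hence $L(f)\ge\tau^2(1-N/K^2)$ on every run. For $\varepsilon\le\tau^2/2$, an $\varepsilon$-accurate protocol needs $N\ge K^2/2$. ∎

## E Linear ensembles and the centralized model

We prove Theorem 6. Appendix D.1 applies to every Hilbert space, and shows that (1) implies (2) and (3) for any number of agents. For the converses we use the theorem of Kakutani (1939): *a real Banach space of dimension at least three, in which every two-dimensional subspace is the range of a linear projection of norm one, is a Hilbert space.*

Fix a two-dimensional subspace $U\subset W$. Choose a unit vector $w_1\in U$ with norming functional $x_1$. Choose a unit vector $w_2\in U$ with $w_2(x_1)=0$, and let $x_2$ be its norming functional. The restrictions of $x_1,x_2$ form a basis of $U^*$. So the equations $(\Pi w)(x_a)=w(x_a)$, $a=1,2$, define a linear projection $\Pi$ of $W$ onto $U$.

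It suffices to prove that

$$\text{the norming functional of every unit vector of }U\text{ lies in }\operatorname{span}(x_1,x_2).\tag{10}$$

Indeed, if $z$ is the norming functional of $\Pi w\neq0$, then (10) gives $\|\Pi w\|=(\Pi w)(z)=w(z)\le\|w\|$.

Both arguments use the following observation. Suppose an agent's inputs all equal $\pm x_a$, where $x_a$ is the norming functional of a unit vector $w_a$. Replacing a model $w$ by $w(x_a)w_a$ keeps its predictions and does not increase its norm. So an exact implementation may return only multiples of $w_a$.

**(2) implies (10).** Suppose a unit vector $w_3\in U$ has a norming functional $x_3\notin\operatorname{span}(x_1,x_2)$. Then some $h\in H$ has $h(x_1)=h(x_2)=0$ and $h(x_3)\ne0$. Give three agents equal weights, and let $D_a$ be uniform on $\pm(x_a,h(x_a))$. Then $L(h)=0$.

Every linear ensemble has the form $w+b$ with $w\in U$ and $b\in\mathbb R$, and by symmetry $L(w+b)\ge L(w)$. No $w\in U$ agrees with $h$ at all three inputs, since $w(x_1)=w(x_2)=0$ forces $w=0$. As $U$ is finite-dimensional, $\inf_UL>0$. This contradicts (2).

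**(3) implies (10).** Give two agents equal weights and the single examples $(x_1,y_1)$ and $(x_2,y_2)$. The centralized objective is

$$J_y(w)=\tfrac12\sum_{a=1,2}\big(w(x_a)-y_a\big)^2+c\|w\|^2 .$$

All trained models lie in $U$, so every ensemble $f$ is constant on the symmetric set $\mathcal X\cap U^\perp$, where $U^\perp$ is the annihilator of $U$. For every $w^\star$, the Hahn–Banach theorem then gives

$$\sup_{x\in\mathcal X}|f(x)-w^\star(x)|\ge\sup_{x\in\mathcal X\cap U^\perp}|w^\star(x)|=\operatorname{dist}(w^\star,U).$$

By (3), minimizers of $J_y$ come arbitrarily close to $U$. They form a bounded set, and $J_y$ is Lipschitz on bounded sets, so $\min_UJ_y=\min_WJ_y$. This holds for $y\in[-1,1]^2$, and by homogeneity for all $y\in\mathbb R^2$.

Now let $w\in U$ be a unit vector with norming functional $z$, and let $z'=\alpha_1x_1+\alpha_2x_2$ agree with $z$ on $U$. Choose $y_a=w(x_a)+2c\alpha_a$. The derivative of the convex function $J_y$ at $w$ is $2c(z-z')$, which vanishes on $U$. So $w$ minimizes $J_y$ on $U$, and therefore on $W$. The derivative must then vanish on all of $W$, which gives $z=z'$ and proves (10). ∎
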